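# Depth Breaks Benign Overfitting in Multi-Output Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ReLU networks of minimum Euclidean weight norm that interpolate $q$ noisy responses, when the features consist of a low-dimensional signal and high-dimensional noise. Such networks are consistent for every distribution if and only if they have two layers or $q=1$. With three or more layers and two outputs, a suitable additive noise, independent of the features, makes them inconsistent for every regression function, and we identify the leading term of the bias. With many outputs the failure is catastrophic. There are bounded responses with arbitrarily small Bayes risk for which two-layer networks are consistent, while networks of every larger depth have risk close to one or larger.

*Keywords:* benign overfitting, interpolation, deep ReLU networks, multi-output regression, latent factor model, low-rank bias.

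## 1 Introduction

We study the regression of a response $Y\in\mathbb R^q$ on a feature $X\in\mathbb R^p$ from $n\ll p$ independent observations. The predictor is a ReLU network with $L\ge2$ layers,
$$f_B(x)=B_L\,\sigma\big(B_{L-1}\cdots\sigma(B_1(x,1))\big),\qquad \sigma(t)=\max(t,0),$$
whose weights solve
$$\min\ \|B\|^2:=\sum_{l=1}^L\|B_l\|_F^2\quad\text{subject to}\quad f_B(X_i)=Y_i,\quad i=1,\dots,n.\tag{1.1}$$
This is the limit of least squares with vanishing weight decay. Overfitting is called benign when such a predictor is consistent although it fits the noise exactly. Mallinar et al. (2022) call it tempered when the excess risk stays comparable to the noise level, and catastrophic when the predictor becomes useless.

Benign overfitting is well understood for linear predictors; see Bartlett et al. (2020), Koehler et al. (2021), Bunea et al. (2022) and, for general norms, Barzilai and Shamir (2026). It is also known for two-layer networks in several binary classification models (Frei et al., 2022; Kornowski et al., 2023; Karhadkar et al., 2024). When it occurs in deeper networks is listed as an open problem by Zhu et al. (2023), and Karhadkar et al. (2024) ask whether the shallow results extend to deeper architectures. Two gaps keep the existing work from answering this.

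First, the results on depth closest to ours concern models that are linear or nearly so. Chatterji and Long (2023) show that deep linear networks can overfit benignly when shallow ones do, and Zhu et al. (2023) treat the lazy regime. In neither case does the network learn a nonlinear representation of the noise. Depth is known to favor low-rank representations (Jacot, 2023; Timor et al., 2023; Súkeník et al., 2024; Garrod et al., 2026), but these works do not determine the risk of interpolating noisy responses.

Second, the known failures of benign overfitting have other causes. These include a fixed input dimension (Haas et al., 2023; Joshi et al., 2024), missing bias terms (Kornowski et al., 2023) and a misspecified linear model (Shamir, 2022). Each already affects shallow predictors.

In short, it has been unclear whether a deep ReLU network overfits benignly whenever a shallow one does. We show that it does not. To our knowledge, this is the first proof that adding one layer can turn a consistent minimum-norm regression network into a catastrophic one.

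### 1.1 Our contributions

We work in a latent factor model in which the joint law of the signal and the response is arbitrary, and we settle the question for every pair $(L,q)$.

- If $L=2$ or $q=1$, overfitting is always benign. In all other cases the truncated excess risk is asymptotically at most $q^{L-1}-1$ times the noise variance (Theorem 3).
- If $L\ge3$ and $q\ge2$, overfitting is not benign in general. When the noise lies near a slightly bent curve, the network predicts a point on that curve instead of the conditional mean (Theorem 4 and Corollary 5).
- The factor in Theorem 3 must diverge with $q$. There is a single distribution with arbitrarily little noise on which every depth $L\ge3$ is catastrophic (Theorem 6).

The negative results are our main contribution. They hold for all approximate solutions of (1.1), however wide the network. The positive result follows the pattern of Zhou et al. (2020) and Koehler et al. (2021), who match a bound on the norm of the interpolator against a uniform bound on the residuals.

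Section 2 introduces the model. Section 3 relates the norm of the interpolator to the cost of storing the noise. The main results are in Section 4, their proofs in Section 5, and two auxiliary lemmas in Section 6.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $e_k$ for the standard basis vectors and $[M]=\{1,\dots,M\}$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a random vector $v$, $\|v\|_2^2=\mathbb E|v|^2$. The average over the training sample is $\mathbb P_n$, while $\mathbb E_*$ and $\mathbb P_*$ refer to a new observation, given the training sample. We write $a\wedge b=\min(a,b)$, and $a\lesssim b$ if $a\le Cb$ for a constant $C$. "With high probability" means with probability tending to one as $n\to\infty$.

## 2 Background

The training data are independent copies of $(X,Y)$, where
$$X=AZ+W.$$
The matrix $A\in\mathbb R^{p\times K}$ is unknown and has orthonormal columns, and $Z$ is unobserved. Models of this type are used for linear interpolation by Bunea et al. (2022), Bing and Wegkamp (2022) and Shamir (2022). We make the following assumptions throughout.

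(i) The law of $(Z,Y)$ on $\mathbb R^K\times\mathbb R^q$ does not depend on $n$, $Z$ is bounded, and $\mathbb E|Y|^2<\infty$.

(ii) $W=\Sigma_W^{1/2}W_0$ is independent of $(Z,Y)$. The coordinates of $W_0$ are independent, centered, of unit variance and uniformly sub-Gaussian.

(iii) With $\tau^2={\rm tr}(\Sigma_W)$ and $r_e=\tau^2/\|\Sigma_W\|_{\rm op}$,
$$n/r_e\to0,\qquad \tau^2/n\to0,\qquad \tau\to\infty.$$

(iv) The depth $L$ is fixed, and all hidden widths tend to infinity, at any rate.

For example, (iii) holds if $\Sigma_W=(\sqrt n/p)I_p$ and $p/n\to\infty$. Its first two conditions are of the usual kind for linear benign overfitting. The third says that most of the energy of $X$ is noise.

We denote by $\hat f$ any interpolating network whose norm is within a factor $1+o_P(1)$ of the minimum in (1.1). Put
$$\eta(z)=\mathbb E[Y\mid Z=z],\qquad \varepsilon=Y-\eta(Z),\qquad \Gamma=\mathbb E[\varepsilon\varepsilon^\top].$$
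Every predictor $f$ has risk ${\rm tr}(\Gamma)+\mathbb E|f(X)-\eta(Z)|^2$. We call $\hat f$ *consistent* if $\hat f(X)-\eta(Z)\to0$ in probability for a new observation. If $Y$ lies in a cube, this implies that the risk of $\hat f$, clipped to that cube, tends to ${\rm tr}(\Gamma)$.

## 3 Interpolation and the cost of storing noise

The vectors $W_i$ are nearly orthogonal. The first layer can therefore attach an arbitrary code to each training point, and the later layers can decode it into the response. Functions of $Z$ are much cheaper to represent than these codes. The next definition makes this precise. It is a version of the deep unconstrained features model (see Súkeník et al., 2024), with offsets that may depend on $Z$.

### 3.1 Coding schemes

A *scheme* for $Y$ consists of a square-integrable random vector $v$, matrices $D_2,\dots,D_L$, a constant vector $c_1$ and two-layer ReLU networks $c_2,\dots,c_L$ on $\mathbb R^K$, such that almost surely
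$$H_1=\sigma(v+c_1),\qquad H_l=\sigma\big(D_lH_{l-1}+c_l(Z)\big)\quad(1<l<L),\qquad Y=D_LH_{L-1}+c_L(Z).$$
Its cost is $\|v\|_2\prod_{l\ge2}\|D_l\|_F$. Let $J(Y)$ be the infimum of the costs. By homogeneity, for every $t>J(Y)$ there is a *balanced* scheme, in which $\|v\|_2$ and all $\|D_l\|_F$ are smaller than $t^{1/L}$.

**Lemma 1.** *For square-integrable responses the following hold.*

(a) $J(Y+Y')^{2/L}\le J(Y)^{2/L}+J(Y')^{2/L}$.

(b) *$J$ is finite and continuous in $L^2$, and $J(Y+b(Z))=J(Y)$ for every square-integrable $b$.*

(c) *$J(\xi d)\le\|\xi\|_2$ for a scalar random variable $\xi$ and a fixed unit vector $d$.*

(d) *Let $L\ge3$, let $U$ be scalar and bounded, and let $Y=\sum_ja_j\,\sigma(U+b_j(Z))$ be a finite sum with $a_j\in\mathbb R^q$ and square-integrable $b_j$. Then $J(Y)\le\|U\|_2\sum_j|a_j|$.*

*Proof.* For (a), run two balanced schemes side by side and add their outputs. The squared norms add in every layer.

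If $\xi\ge0$, a chain of single neurons with $v=\xi$ gives $J(\xi d)\le\|\xi\|_2$. Splitting each coordinate of $Y$ into its positive and negative parts gives $J(Y)^{2/L}\le2q\|Y\|_2^{2/L}$. Together with (a), this proves finiteness and continuity. A two-layer network $b$ can be absorbed into $c_L$, and such networks are dense in $L^2$ (Hornik, 1991). This proves (b).

In (c) we may assume by continuity that $\xi$ is bounded. Use a chain of single neurons with $v=\xi$, $c_1=\sup|\xi|$ and $c_L=-c_1d$.

In (d) we may assume that the $b_j$ are two-layer networks and that $a_j\ne0$. Take $v=U$ and $c_1=\sup|U|$, and carry $U+c_1$ through single neurons up to layer $L-2$. Neuron $j$ of layer $L-1$ has weight $|a_j|^{1/2}$, offset $|a_j|^{1/2}(b_j-c_1)$ and outgoing weights $a_j/|a_j|^{1/2}$. ∎

### 3.2 The norm of the interpolator

Rescale the layers of $\hat f$, without changing the function, so that $\|B_l\|_F\le1$ for $l\ge2$ and $\|B_1\|_F$ equals the product of the original Frobenius norms. Let $h_l(x)$ be the output of hidden layer $l$ after this rescaling, and put
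$$g(z)=\hat f(Az).$$

**Proposition 2.** *Interpolation is feasible with high probability, and*

(a) $\|B_1\|_F\le(J(Y)+o_P(1))\sqrt n/\tau$;

(b) *$\mathbb P_n|h_l(X)-h_l(AZ)|^2\le J(Y)^2+o_P(1)$ for $1\le l<L$;*

(c) $\mathbb E_*|\hat f(X)-g(Z)|^2=o_P(1)$.

*Proof.* Fix $t>J(Y)$ and a balanced scheme, and let $v_i$ be the code of observation $i$. By Lemma 8 and the law of large numbers, with high probability there are matrices $V$ and $\tilde A$ with
$$VX_i=v_i,\qquad \tilde A^\top X_i=Z_i,\qquad \|V\|_F\le t^{1/L}\sqrt n/\tau,\qquad \|\tilde A\|_F\le2\sqrt K.$$

Put $S=(\sqrt n/\tau)^{1/L}$, which tends to infinity. Take $S^{1-L}(Vx+c_1)$ as the first layer and $SD_l$ as layer $l$. Alongside, compute the hidden units of $c_2,\dots,c_L$ at $\tilde A^\top x$ and copy them forward with identity matrices. Use them to add $S^{l-L}c_l(\tilde A^\top x)$ in layer $l$.

On the training points, the main part of hidden layer $l$ equals $S^{l-L}H_l$, so this network interpolates. Its width is fixed and its squared norm is at most $Lt^{2/L}S^2+O(1)$. Since $\prod_l\|B_l\|_F\le(\|B\|^2/L)^{L/2}$ for every network, (a) follows.

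The layers after the first are 1-Lipschitz. Hence the left side of (b) is at most $\|B_1\|_F^2\|\mathbf W\|_{\rm op}^2/n$, where $\mathbf W$ has rows $W_i$, and Lemma 8 applies. The left side of (c) is at most $\|B_1\|_F^2\|\Sigma_W\|_{\rm op}=O_P(n/r_e)$. ∎

By (c), a new point effectively receives the code zero. Consistency therefore depends on how the network decodes zero.

## 4 Limits of the prediction error

We begin with the positive result.

**Theorem 3.** *If $L=2$, then $\hat f$ is consistent. For every $L\ge2$ and $T<\infty$,*
$$\mathbb E_*\big[|\hat f(X)-\eta(Z)|^2\wedge T\big]\le\big({\rm tr}\,\Gamma^{1/L}\big)^L-{\rm tr}\,\Gamma+o_P(1)\le(q^{L-1}-1)\,{\rm tr}\,\Gamma+o_P(1).$$
*In particular, $\hat f$ is consistent if $q=1$.*

Next let $q\ge2$ and $0<\rho\le1$, and consider the responses
$$Y^{(1)}=m_1(Z)+U,\qquad Y^{(2)}=m_2(Z)+\rho\,\varphi\big(U+b(Z)\big)+\zeta,\tag{4.1}$$
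with any further coordinates equal to zero. The functions $m_1,m_2,b$ are arbitrary and square-integrable. We assume the following.

(v) $\mathbb E[U\mid Z]=0$ and $\nu^2=\mathbb EU^2<\infty$. Given $Z$, the variable $U$ has a density that is at most $C_0$ everywhere and at least $1/C_0$ on $[-c_0,c_0]$, for some $c_0>0$.

(vi) $\varphi$ is Lipschitz, $\varphi'$ has bounded variation, and $\mathbb E\zeta^2\le\rho^L$.

**Theorem 4.** *Let $L\ge3$ and assume (4.1), (v) and (vi). There is a constant $C$, depending only on $L,\nu,c_0,C_0$ and $\varphi$, such that with high probability*
$$\mathbb E_*\big[|\hat f_1(X)-m_1(Z)|^2\wedge1\big]\le C\rho$$
*and*
$$\mathbb E_*\left[\left|\frac{\hat f_2(X)-m_2(Z)}{\rho}-\varphi(b(Z))\right|\wedge1\right]\le C\rho^{1/6}.$$

A consistent predictor would average $\varphi(U+b(Z))$ over $U$. The deep network evaluates it at $U=0$ instead.

**Corollary 5.** *The interpolator $\hat f$ is consistent for every law satisfying (i) if and only if $L=2$ or $q=1$.*

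*Proof.* Sufficiency is Theorem 3. For necessity, let $U\sim N(0,1)$ be independent of $Z$, and take $b=0$, $\zeta=0$ and $\varphi(u)=|u|-\sqrt{2/\pi}$. Then $\eta_2=m_2$. If $\hat f$ were consistent, the second expectation in Theorem 4 would tend to $\sqrt{2/\pi}$. This is impossible for a small fixed $\rho$. ∎

*Remark 1 (A wrong intercept).* In this example the noise is additive, centered and independent of $X$, and the same noise law defeats every regression function. To leading order, the error in the second output is the constant $\rho\varphi(0)$. Standardizing the responses does not remove the problem, since the regression function can be chosen to make ${\rm Cov}(Y)$ a multiple of the identity. The term $\zeta$ in (4.1) allows noise with a density on $\mathbb R^2$.

*Remark 2 (Vanishing predicted variance).* Suppose $Y^{(1)}$ is bounded and $Y^{(2)}=\rho\,(Y^{(1)})^2$. This is (4.1) with $b=m_1$, $m_2=0$ and $\varphi(t)=t^2$ on the range of $Y^{(1)}$. For $L=2$, the statistic $\hat f_2/\rho-\hat f_1^2$ converges to the conditional variance of $Y^{(1)}$. For $L\ge3$ and small $\rho$, it is close to zero on most test points.

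The bias in Theorem 4 is small compared with the total noise. With more outputs it can be arbitrarily larger than the noise.

**Theorem 6.** *For every $\alpha\in(0,1)$ there are an integer $q$ and a law of $(Z,Y)$ on $\mathbb R\times[-1,1]^q$, with constant $\eta$ and $\mathbb E|Y|^2\le\alpha$, such that for every $L\ge3$*
$$\mathbb P_*\{|\hat f_q(X)-1|\le\alpha\}\ge1-\alpha-o_P(1)$$
*and*
$$\mathbb E_*|\hat f(X)-Y|^2\ge(1-\alpha)^4-o_P(1).$$
*Both bounds remain true if $\hat f$ is clipped to $[-1,1]^q$.*

On this distribution the zero predictor has risk at most $\alpha$, and the two-layer interpolator is consistent.

*Remark 3 (Scope).* Our results concern approximate global solutions of (1.1). We make no claim about the solution found by gradient descent. We also do not determine how fast the worst-case excess risk grows with $q$.

### 4.1 Technical difficulties in the proofs of Theorems 4 and 6

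Lemma 1 suggests why depth matters. Storing $\rho\varphi(U)$ in a separate linear channel raises the cost by order $\rho^{2/L}$. Computing it from the stored value of $U$ raises the cost by order $\rho$, which is much less exactly when $L\ge3$. However, comparing two constructions says nothing about the actual minimizer, and two natural arguments fall short.

(i) The nuclear norm bound behind Theorem 3 does not exclude consistency. A consistent predictor has residuals of normalized nuclear norm $\nu+O(\rho)$, which is compatible with our bound on $J(Y)$.

(ii) Near-optimality makes the last layers nearly of rank one. This gives the second output a Lipschitz constant of order $\sqrt\rho$ and locates typical codes to within $\sqrt\rho$. The resulting error is of order $\rho$, as large as the effect we want to detect.

Lemma 7 supplies the missing precision. The decoder of $U$ cannot be flat near zero over a length much larger than $\rho$, because a flat piece lengthens the codes of a constant fraction of the sample. In directions orthogonal to the code, the second output has slope of order $\rho$ only. For Theorem 6 we must also replace the large first output by many tiny ones that are just as expensive to store.

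## 5 Main proofs

### 5.1 Proof of Theorem 3

Expand $\varepsilon$ in an eigenbasis of $\Gamma$. Lemma 1(a)–(c) gives $J(Y)^2\le({\rm tr}\,\Gamma^{1/L})^L$.

Let $\Xi$ be the matrix with rows
$$Y_i-g(Z_i)=B_L\big(h_{L-1}(X_i)-h_{L-1}(AZ_i)\big).$$
The nuclear norm of a product is at most the product of the Frobenius norms. Proposition 2(b) therefore gives
$$\|\Xi\|_F\le\|\Xi\|_*\le\sqrt n\,(J(Y)+o_P(1)).\tag{5.1}$$

Put $G=\mathbb P_n[(\eta-g)(\eta-g)^\top]$. By Proposition 2(a), Lemma 9(a) and the law of large numbers,
$$\Xi^\top\Xi/n=\Gamma+G+o_P(1).\tag{5.2}$$
Taking traces yields ${\rm tr}\,G\le J(Y)^2-{\rm tr}\,\Gamma+o_P(1)$. Lemma 9(b) and Proposition 2(c) give the first inequality of the theorem. The second is Hölder's inequality.

If $L=2$, then (5.1) and (5.2) give ${\rm tr}(\Gamma+G)^{1/2}\le{\rm tr}\,\Gamma^{1/2}+o_P(1)$. Each ordered eigenvalue of $\Gamma+G$ is at least the corresponding eigenvalue of $\Gamma$, so it must converge to it. Hence ${\rm tr}\,G=o_P(1)$. Consistency follows from Lemma 9(b) and Proposition 2(c). ∎

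### 5.2 A technical lemma used in the proofs of Theorems 4 and 6

**Lemma 7.** *Let $w$ be a unit vector and $\delta,c>0$. Let $\Phi,\Psi$ be real functions that vanish at zero. Suppose that, whenever $x-x'=uw+r$ with $r\perp w$,*
$$|\Phi(x)-\Phi(x')|\le|u|+\sqrt\delta\,|r|,\qquad|\Psi(x)-\Psi(x')|\le\sqrt\delta\,|u|+\delta|r|.\tag{5.3}$$
*Define*
$$\gamma_+=c-\max\{\Phi(cw),\Phi(-cw)\},\qquad\gamma_-=c+\min\{\Phi(cw),\Phi(-cw)\},$$
*and put $\gamma=\gamma_++\gamma_-$ and $\mathcal E(x)=(1+2\delta)|x|^2-\Phi(x)^2$. Then $\gamma_\pm\in[0,2c]$, $\mathcal E\ge0$, and*

(a) *$\pm\Phi(x)\ge2c$ implies $\gamma_\pm\le2\mathcal E(x)/c$;*

(b) *$|x|\le c$ implies $|\Psi(x)|\le\sqrt\delta\,(|\Phi(x)|+\gamma)+2\delta|x|$.*

*Proof.* The map $u\mapsto\Phi(uw)$ is 1-Lipschitz, so $\gamma_\pm\in[0,2c]$. Write $x=uw+r$. Since $(|u|+\sqrt\delta|r|)^2\le(1+\delta)|x|^2$, we have $\mathcal E(x)\ge\delta|x|^2$.

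For (a), by symmetry let $\Phi(x)\ge2c$. If $|u|\ge c$, then $\Phi(uw)\le|u|-\gamma_+$, and so $\Phi(x)+\gamma_+\le|u|+\sqrt\delta|r|$. Squaring gives $4c\gamma_+\le\mathcal E(x)$. If $|u|<c$, then $\sqrt\delta|r|\ge c$. Hence $\mathcal E(x)\ge c^2$ and $\gamma_+\le2c\le2\mathcal E(x)/c$.

For (b), note that both $|\Phi(cw)|$ and $|\Phi(-cw)|$ are at least $c-\gamma$. For $|u|\le c$, the Lipschitz property gives $|\Phi(uw)|\ge|u|-\gamma$. Thus $|u|\le|\Phi(x)|+\gamma+\sqrt\delta|r|$. Insert this in the bound on $\Psi$ in (5.3). ∎

From now on $L\ge3$ and $h=h_{L-2}$. We write $\hat f=F\circ h$, where
$$F(x)=B_L\sigma(B_{L-1}x)=\sum_j\mu_j\,a_j\,\sigma(w_j^\top x),\qquad |a_j|=|w_j|=1,\quad\mu_j\ge0.$$
By Cauchy–Schwarz, $\sum_j\mu_j\le1$. We put $\Delta_i=h(X_i)-h(AZ_i)$. Given a unit vector $w$, we let $\omega_j=(1-(w_j^\top w)^2)^{1/2}$, so that
$$|w_j^\top(uw+r)|\le|u|+\omega_j|r|\qquad\text{for }r\perp w.\tag{5.4}$$

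### 5.3 Proof of Theorem 4

By enlarging $C$, we may assume that $\rho$ is small. All statements below hold with high probability. Since $\rho$ is fixed, terms that are $o_P(1)$ are absorbed in the bounds.

**The cost.** Truncate $U$ and $b$, and replace $\varphi$ by a piecewise linear interpolant on the resulting bounded range. The interpolant is a constant plus $\sum_j\lambda_j\sigma(\cdot-t_j)$, where $\sum_j|\lambda_j|$ is at most
$$V_\varphi=\sup|\varphi'|+{\rm TV}(\varphi').$$
The truncated $U$ is itself a constant plus one ReLU of $U$. Lemma 1(b) and (d) therefore give $J(Y-\zeta e_2)\le\nu(1+\rho V_\varphi)$. By Lemma 1(a) and (c),
$$J(Y)^2\le\big\{(\nu(1+\rho V_\varphi))^{2/L}+\rho\big\}^L\le\nu^2+C\rho.$$

**Alignment.** Put $t=g_1-m_1$ and $\xi=Y^{(1)}-g_1(Z)=U-t(Z)$. Interpolation implies $|\xi_i|\le|\Delta_i|$. By (5.2) and Proposition 2(b),
$$\nu^2+\mathbb P_nt^2-o_P(1)\le\mathbb P_n\xi^2\le\mathbb P_n|\Delta|^2\le\nu^2+C\rho.\tag{5.5}$$
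Lemma 9(b) gives $\mathbb E_*[t^2\wedge1]\lesssim\rho$. With Proposition 2(c), this proves the first claim.

By (5.5), some observation has $|\xi_i|\ge(1-C\rho)|\Delta_i|>0$. Let $w=\Delta_i/|\Delta_i|$. Then $\sum_j\mu_j|a_{j1}||w_j^\top w|\ge1-C\rho$. Since $a_{j2}^2+\omega_j^2\le2(1-|a_{j1}||w_j^\top w|)$, we obtain
$$\sum_j\mu_j(a_{j2}^2+\omega_j^2)\le\delta:=2C\rho.$$
By (5.4) and Cauchy–Schwarz, for every $z$ the functions
$$\Phi_z(x)=F_1(h(Az)+x)-g_1(z),\qquad\Psi_z(x)=F_2(h(Az)+x)-g_2(z)$$
satisfy (5.3). We apply Lemma 7 with $c=c_0/5$. Write $\gamma_\pm(z)$ and $\gamma(z)$ for the quantities defined there, and let $\mathcal E_i=(1+2\delta)|\Delta_i|^2-\xi_i^2$. By (5.5), $\mathbb P_n\mathcal E\lesssim\rho$.

**Bound of $\gamma$.** The functions $z\mapsto F_1(h(Az)\pm cw)$ are networks of depth $L$, obtained by adding one constant neuron to each of the first $L-2$ layers. The product of their Frobenius norms is $O(\sqrt n/\tau)$. Lemma 9(b) therefore applies to bounded Lipschitz functions of these two networks and of $g_1,g_2$.

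Let $\chi$ equal zero on $(-\infty,2c]$ and one on $[3c,\infty)$, and be linear in between. Lemma 7(a) gives $\mathbb P_n[\chi(\pm\xi)\gamma_\pm(Z)]\lesssim\rho$. By Lemma 9(b), the same bound holds under $\mathbb E_*$.

The set $\mathcal G=\{z:|t(z)|\le c\}$ has probability at least $1-C\rho$. For $z\in\mathcal G$, assumption (v) gives
$$\mathbb E_*[\chi(\pm\xi)\mid Z=z]\ge\mathbb P\{\pm U\in[4c,5c]\mid Z=z\}\ge c/C_0.$$
As $\gamma\le4c$ everywhere, we conclude that
$$\mathbb E_*\gamma(Z)\lesssim\rho.\tag{5.6}$$

**The second output.** Put $\kappa=\rho^{2/3}$ and
$$D(z)=\left|\frac{g_2(z)-m_2(z)}\rho-\varphi\big(b(z)+t(z)\big)\right|\wedge1.$$
Consider an observation with $|\xi_i|\le\kappa$. Since $\Psi_{Z_i}(\Delta_i)=Y_i^{(2)}-g_2(Z_i)$ and $U_i=t(Z_i)+\xi_i$,
$$D(Z_i)\le\frac{|\Psi_{Z_i}(\Delta_i)|+|\zeta_i|}\rho+V_\varphi\kappa.$$
If $|\Delta_i|\le c$ we use Lemma 7(b), and otherwise we use $D\le1\le|\Delta_i|/c$. Since $|\Delta_i|\le\sqrt{\mathcal E_i}+\kappa$, both cases give
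$$D(Z_i)\lesssim\frac{\kappa+\gamma(Z_i)}{\sqrt\rho}+\sqrt{\mathcal E_i}+\frac{|\zeta_i|}\rho.\tag{5.7}$$

Multiply (5.7) by the weight $\Lambda_i=\sigma(1-|\xi_i|/\kappa)$ and average over the sample. By (v), $\mathbb E_*[\Lambda\mid Z]$ is at most $C_0\kappa$ everywhere and at least $\kappa/C_0$ on $\mathcal G$. Lemma 9(b) applies to $\Lambda$, $\Lambda\gamma$ and $\Lambda D$. By Cauchy–Schwarz, the last two terms in (5.7) contribute at most a multiple of
$$\sqrt{\kappa\rho}+\sqrt{\kappa\rho^{L-2}}\le2\sqrt{\kappa\rho}.$$
Using (5.6), we find
$$\kappa\,\mathbb E_*[D\,\mathbf 1_{\mathcal G}]\lesssim\frac{\kappa(\kappa+\rho)}{\sqrt\rho}+\sqrt{\kappa\rho}.$$
Hence $\mathbb E_*D\lesssim\rho^{1/6}$. Replacing $\varphi(b+t)$ by $\varphi(b)$ adds at most $\mathbb E_*[V_\varphi|t|\wedge1]\lesssim\sqrt\rho$. Proposition 2(c) completes the proof. ∎

### 5.4 Proof of Theorem 6

In this proof, constants depend only on $\alpha$. We take $\rho\le\alpha$ sufficiently small, and set
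$$R=\lceil\rho^{-2}\rceil,\qquad M=\lceil R/\rho\rceil,\qquad q=M+1.$$
Let $Z$ be uniform on $[M]$, and let $U$ be independent of $Z$ and uniform on $[-1,1]$. Put $\nu^2=1/3$, $\varphi(u)=\sigma(1-|u|/\alpha)$ and
$$Y'=\Big(\frac{U}{2\sqrt M}\,e_Z,\ \rho\,\varphi(U)\Big)\in\mathbb R^M\times\mathbb R.$$
The response in the theorem is $Y=Y'/\rho$. It lies in $[-1,1]^q$, its regression function is constant, and $\mathbb E|Y|^2\le\rho/4+\alpha/3\le\alpha$. By homogeneity, rescaling the responses rescales the approximate solutions of (1.1). We therefore analyze the network fitted to $Y'$.

**The cost.** For every $k\in[M]$ and $u\in[-1,1]$,
$$2^{-M}\sum_{s\in\{-1,1\}^M}\frac s{\sqrt M}\,\sigma(u+s_k)=\frac{u+1}{2\sqrt M}\,e_k.$$
Moreover, $\alpha\varphi(u)=\sigma(u+\alpha)-2\sigma(u)+\sigma(u-\alpha)$. Lemma 1(b) and (d) give $J(Y')\le\nu(1+4\rho/\alpha)$.

Let $\mathbb P_{n,k}$ be the average over the observations with $Z_i=k$, and let ${\rm avg}$ be the uniform average over $k\in[M]$. Define $y_k\ge0$ by $\nu^2y_k^2=\mathbb P_{n,k}|\Delta|^2$. The cluster frequencies tend to $1/M$, so Proposition 2(b) gives
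$${\rm avg}\,y_k\le1+4\rho/\alpha+o_P(1).\tag{5.8}$$

**Removing the linear part.** Let $a_j'$ and $F'$ denote the first $M$ coordinates of $a_j$ and $F$. The matrix $Q=\sum_j\mu_ja_j'w_j^\top$ has nuclear norm at most one. Let $\Pi$ project onto the orthogonal complement of its $R$ leading left singular vectors. Then $\|\Pi Q\|_F^2\le1/R\le\rho^2$. With $\theta_k=\sqrt M\,|Q^\top\Pi e_k|$, we have
$${\rm avg}\,\theta_k\le\rho,\qquad{\rm avg}(1-\Pi_{kk})\le R/M\le\rho.\tag{5.9}$$

Put $\beta_{jk}=\sqrt M(\Pi a_j')_k$. Since $2\sigma(u)=u+|u|$,
$$\tilde\Phi_k(x):=2\sqrt M\,e_k^\top\Pi F'(x)=\sqrt M\,e_k^\top\Pi Qx+\sum_j\mu_j\beta_{jk}|w_j^\top x|.\tag{5.10}$$
This function is Lipschitz with constant $\ell_k=\theta_k+\sum_j\mu_j|\beta_{jk}|$. If $Z_i=k$, interpolation gives $\tilde\Phi_k(h(X_i))=\Pi_{kk}U_i$. With $t_k=\tilde\Phi_k(h(Ak))$, it follows that
$$\Pi_{kk}^2\nu^2+\tfrac12t_k^2-o_P(1)\le\mathbb P_{n,k}(\Pi_{kk}U-t_k)^2\le\nu^2\ell_k^2y_k^2.\tag{5.11}$$
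In particular, $\sqrt{\ell_ky_k}\ge\Pi_{kk}-o_P(1)$, because $0\le\Pi_{kk}\le1$.

**Most clusters are nearly extremal.** Let
$$d_k=\frac12\sum_j\mu_j\big\{a_{jq}^2+(1-|\beta_{jk}|)^2\big\}.$$
Because ${\rm avg}\,\beta_{jk}^2=|\Pi a_j'|^2\le1-a_{jq}^2$,
$${\rm avg}(\ell_k+d_k)={\rm avg}\,\theta_k+\frac12\sum_j\mu_j\big(1+a_{jq}^2+{\rm avg}\,\beta_{jk}^2\big)\le1+\rho.$$
Add (5.8) and subtract $2\,{\rm avg}\,\Pi_{kk}$. By (5.9), with high probability,
$${\rm avg}\Big\{\big(\sqrt{\ell_k}-\sqrt{y_k}\big)^2+2\big(\sqrt{\ell_ky_k}-\Pi_{kk}\big)+d_k+\theta_k+(1-\Pi_{kk})\Big\}\lesssim\rho.$$
Each term is nonnegative up to $o_P(1)$. By Markov's inequality, all five terms are $O(\rho)$ for at least $(1-\alpha)M$ values of $k$. Fix such a $k$. For small $\rho$,
$$\tfrac12\le\ell_k\le2,\qquad\ell_ky_k\le1+C\rho,\qquad t_k^2\lesssim\rho,$$
where the last bound uses (5.11).

**Alignment.** For the observations in cluster $k$ put $x_i=\ell_k\Delta_i$, and define
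$$\Phi(x)=\tilde\Phi_k\big(h(Ak)+x/\ell_k\big)-t_k,\qquad\Psi(x)=F_q\big(h(Ak)+x/\ell_k\big)-g_q(k).$$
Then $\Phi(x_i)=\Pi_{kk}U_i-t_k$ and $\Psi(x_i)=\rho\varphi(U_i)-g_q(k)$. By (5.11),
$$\nu^2-C\rho\le\mathbb P_{n,k}\Phi(x)^2\le\mathbb P_{n,k}|x|^2\le\nu^2+C\rho.\tag{5.12}$$

Hence some observation has $|\Phi(x_i)|\ge(1-C\rho)|x_i|>0$. Let $w=x_i/|x_i|$. By (5.10),
$$(1-C\rho)\,\ell_k\le\theta_k+\sum_j\mu_j|\beta_{jk}||w_j^\top w|.$$
Since $\omega_j^2\le2(1-|w_j^\top w|)$, this gives $\sum_j\mu_j|\beta_{jk}|\omega_j^2\lesssim\rho$. The neurons with $|\beta_{jk}|<1/2$ have total mass $\sum\mu_j$ at most $8d_k$. Therefore
$$\sum_j\mu_j\omega_j^2\lesssim\rho,\qquad\sum_j\mu_ja_{jq}^2\le2d_k\lesssim\rho.$$

By (5.4), whenever $x-x'=uw+r$ with $r\perp w$,
$$|\Phi(x)-\Phi(x')|\le|u|+2\Big(\theta_k+\sum_j\mu_j|\beta_{jk}|\omega_j\Big)|r|,$$
$$|\Psi(x)-\Psi(x')|\le2\sum_j\mu_j|a_{jq}|\big(|u|+\omega_j|r|\big).$$
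Cauchy–Schwarz now shows that (5.3) holds with $\delta=C\rho$. Apply Lemma 7 with $c=1/5$. By (5.12), $\mathbb P_{n,k}\,\mathcal E(x)\lesssim\rho$.

**The last output.** With high probability, at least a fifth of the cluster has $U_i\ge1/2$, and these observations satisfy $\Phi(x_i)\ge2c$. One of them has $\mathcal E(x_i)\lesssim\rho$, so $\gamma_+\lesssim\rho$ by Lemma 7(a). In the same way, $\gamma_-\lesssim\rho$.

Let $\kappa=\rho^{2/3}$. By the Glivenko–Cantelli theorem, a fraction at least $\kappa/2$ of the cluster has $|\Phi(x_i)|\le\kappa$. One of these observations has $\mathcal E(x_i)\lesssim\rho/\kappa$. For it, $|x_i|\lesssim\rho^{1/6}$ and $|U_i|\lesssim\sqrt\rho$. Lemma 7(b) gives
$$|\rho\varphi(U_i)-g_q(k)|\lesssim\sqrt\rho\,(\kappa+\rho)+\rho^{7/6}\lesssim\rho^{7/6}.$$
Since $\varphi(U_i)=1-O(\sqrt\rho)$, we have $|g_q(k)/\rho-1|\le\alpha/2$ for small $\rho$.

This holds for at least $(1-\alpha)M$ clusters. Proposition 2(c) and rescaling by $1/\rho$ give the first claim. The last coordinate of $Y$ is independent of $X$ and vanishes with probability $1-\alpha$, which gives the second claim. Clipping does not affect either argument. None of the constants depends on $L$, so the same law works for every $L\ge3$. ∎

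## 6 Auxiliary lemmas

Let $\mathbf X,\mathbf Z,\mathbf W$ be the matrices with rows $X_i,Z_i,W_i$.

**Lemma 8.** *We have $\|\mathbf W\|_{\rm op}=\tau(1+o_P(1))$. With high probability there are matrices $P$ and $\tilde A$ such that*
$$\mathbf XP=I_n,\qquad\|P\|_{\rm op}=\frac{1+o_P(1)}{\tau},\qquad\mathbf X\tilde A=\mathbf Z,\qquad\|\tilde A-A\|_F=o_P(1).$$

*Proof.* The Hanson–Wright inequality and a net argument show that, if $r_e\ge n$, then with probability at least $1-2e^{-n}$
$$\|\mathbf W\mathbf W^\top-\tau^2I_n\|_{\rm op}\le C\tau^2\sqrt{n/r_e};$$
see Bing and Wegkamp (2022, Lemma 13). Also $\mathbb E\|\mathbf WA\|_F^2\le nK\|\Sigma_W\|_{\rm op}=o(\tau^2)$. Thus all $n$ singular values of $\mathbf W$ and of $\mathbf W(I-AA^\top)$ equal $\tau(1+o_P(1))$. Let $P$ be the Moore–Penrose inverse of the latter matrix, and let $\tilde A=A-P\mathbf WA$. ∎

**Lemma 9.** *Fix $C_1<\infty$. Let $\mathcal S_n$ be the class of scalar networks of depth $L$ on $\mathbb R^K$, of any width, with $\prod_l\|B_l\|_F\le C_1\sqrt n/\tau$.*

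(a) *If $\xi$ is scalar, $\mathbb E[\xi\mid Z]=0$ and $\mathbb E\xi^2<\infty$, then $\sup_{s\in\mathcal S_n}|\mathbb P_n\,\xi s(Z)|=o_P(1)$.*

(b) *If $\psi(z,y,s_1,\dots,s_k)$ is bounded, and Lipschitz in $(s_1,\dots,s_k)$ uniformly in $(z,y)$, then*
$$\sup_{s_1,\dots,s_k\in\mathcal S_n}\big|(\mathbb P_n-\mathbb E)\,\psi\big(Z,Y,s_1(Z),\dots,s_k(Z)\big)\big|=o_P(1).$$

*Proof.* Let $\epsilon_i$ be independent random signs. Golowich et al. (2018, Theorem 1) prove that bias-free ReLU networks of depth $L$ with $\prod_l\|B_l\|_F\le N$ satisfy, for all inputs $x_i$,
$$\mathbb E\sup_s\sum_i\epsilon_is(x_i)\le N\big(\sqrt{2L\log2}+1\big)\Big(\sum_i|x_i|^2\Big)^{1/2}.$$
For (a), symmetrize and use homogeneity with $x_i=|\xi_i|(Z_i,1)$. The expected supremum is $O(1/\tau)$.

For (b), take $x_i=(Z_i,1)$. By the contraction inequality of Maurer (2016), the Rademacher complexity of the composed class is at most $\sqrt2\,k\,{\rm Lip}(\psi)$ times that of $\mathcal S_n$, and so is $O(1/\tau)$. Symmetrization and the bounded differences inequality, applied to $\pm\psi$, finish the proof. ∎
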